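# Learning Graphical Models in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators for graphical models on $p$ variables, including closed-form ones, examine all $p^2$ pairs. We show that this is unnecessary. We treat discrete pairwise models of bounded width, at any temperature, and Gaussian models with bounded variances and bounded absolute row sums of the precision matrix. For every $\eta>0$, all edge parameters can be learned to any fixed accuracy from $O(\log p)$ samples in time $O(p^{2\omega/3+\eta})$. Here $\omega$ is the matrix multiplication exponent, so $2\omega/3<1.582$. This is the exponent previously known for finding a single edge among otherwise independent variables. For discrete models of order $t$, we recover the graph with exponent $\omega t/3+\eta$ in place of $t$, under a standard identifiability condition.

We also quantify the cost of the sharp rate. For bounded degree, $n\le p^{0.3}$ samples and $0<\eta\le 1/8$, entrywise error $O((\log p/n)^{(1-\eta)/2})$ is attained in time $O(p^{2-\eta/14})$. In the Gaussian case this holds for every data set whose sample covariance is entrywise accurate. Under the randomized Strong Exponential Time Hypothesis, no truly subquadratic estimator has a guarantee of this kind with $\eta=0$.

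## 1 Introduction

A sparse Markov random field (MRF) on $p$ variables can be learned from $n=O(\log p)$ samples. The data and the answer then both have size nearly linear in $p$, while the table of pairwise sufficient statistics has size $p^2$. For very large models, this table is the bottleneck.

Yang, Lozano and Ravikumar [1] addressed scalability by replacing regularized likelihoods with *elementary estimators*. These apply a closed-form proxy of the backward map to the sample moments and threshold the result. They attain the sharp entrywise rate $\sqrt{\log p/n}$ for Gaussian models with approximately sparse covariance, and the same rate up to a variational bias for discrete models. They still compute all pairwise moments. Neighborhood selection [2], the $\ell_1$-regularized likelihood [3] and CLIME [4] also take at least quadratic time. For discrete models at arbitrary temperature, the algorithms of [5, 6, 7, 8] have brought the running time to $\tilde O(p^2)$, and to $\tilde O(p^t)$ for interactions of order $t$ [7, 9]. Recent moment-based methods [10] read still larger tables.

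Faster algorithms are known for the *light bulb problem*, which is the task of learning an Ising model with one edge. Valiant [11] solved it with exponent $1.62$. Karppa, Kaski and Kohonen [12] improved this to $2\omega/3$; see also [13]. These algorithms list large correlations when there are few of them. In a general graphical model, every pair may be strongly correlated, and the endpoints of an edge may be uncorrelated. Nearest-neighbor search can accelerate greedy coordinate descent [14], but the exponent of such searches, including the batched ones of [15], tends to 2 as the required accuracy increases. A subquadratic heuristic without recovery guarantees appears in [16].

This leads to our question: *"Can a general graphical model be learned faster than its sufficient statistics can be written down, and what does this cost in statistical accuracy?"*

Our key idea is to open a polynomially wide gap in the optimality conditions of $\ell_1$-regularized nodewise regression. A point satisfying the relaxed conditions is still an accurate proxy backward map. To reach such a point, each node needs only a weakly useful feature whenever a strongly useful one exists. We show that this search can be done for all nodes together with exponent arbitrarily close to $2\omega/3$, however many correlations are large. A finer version recovers almost all of the sharp rate. To our knowledge, these are the first algorithms for the above model classes with an exponent below 2 that does not depend on the model.

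The results are asymptotic. Our estimators are iterative, use fast matrix multiplication and have large constants. Our lower bound concerns guarantees that hold for all data sets with accurate moments, like those in [1, 4]. It is not an average-case lower bound.

## 2 Background and Problem Setup

We observe $n$ samples of a random vector with $p$ coordinates. The norm $\|\cdot\|_\infty$ is always entrywise.

**Gaussian Graphical Models.** Here $X\sim N(0,\Sigma^*)$, $\Theta^*=(\Sigma^*)^{-1}$ and $S=\frac1n\sum_l X^{(l)}X^{(l)\top}$. We assume the following, and no sparsity of $\Sigma^*$.

**(C-Bounded)** For all $i$, $\Sigma^*_{ii}\le\kappa$ and $\sum_j|\Theta^*_{ij}|\le\kappa$.

**Discrete Graphical Models.** Here $X\in[m]^p$, with $1$ as the reference state. A *literal* is a pair $(i,a)$ with $i\in[p]$ and $a\in\{2,\dots,m\}$. A *monomial* $U$ is a set of literals on distinct nodes, and $\phi_U(x)=\prod_{(i,a)\in U}\mathcal I[x_i=a]$. A model of order $t$ is

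$$\mathbb P(x)\propto\exp\Big\{\sum_{1\le|U|\le t}\theta^*_U\,\phi_U(x)\Big\}.$$

Two nodes are adjacent if both occur in a monomial with a nonzero coefficient. Pairwise MRFs are the case $t=2$. We assume the following for some $\gamma\ge1$, which may be arbitrarily large.

**(C-Width)** For each node, the sum of $|\theta^*_U|$ over the monomials involving it is at most $\gamma$.

### 2.1 Model of Computation

We count real arithmetic operations, evaluations of elementary functions and random draws. Estimates are returned as lists of nonzero entries. We use two bounds from [18]:

- Two $N\times N$ matrices can be multiplied in time $N^{\omega+o(1)}$, where $2\le\omega<2.372$.
- An $N\times M$ matrix and an $M\times N$ matrix with $M\le N^{0.32}$ can be multiplied in time $N^{2+o(1)}$.

## 3 Subquadratic Estimators for Graphical Models

We view nodewise estimation as at most $P$ convex *tasks* that share at most $P$ *features* $\phi_j\in\mathbb R^n$, where $P\ge p$. Each task and each feature belongs to a node. A task uses only the features of other nodes. Write $\langle u,v\rangle_n=u^\top v/n$, with norm $\|\cdot\|_n$. We suppress the task index and require the following of each loss $L$.

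**(C-Loss)** The features satisfy $\|\phi_j\|_n\le1$. The loss is nonnegative, convex and twice differentiable, with $L(0)\le1$ and $\partial_j^2L\le1$. Moreover $\nabla_jL(w)=\langle r(w),\phi_j\rangle_n$. The residual $r(w)$ is computable in time $O(n(1+\|w\|_0))$ and satisfies $\|r(w)\|_n\le1$ whenever $L(w)\le L(0)$.

For $0<\tau\le\rho$, call $w$ **$(\rho,\tau)$-stationary** if

$$\|\nabla L(w)\|_\infty\le\rho\qquad\text{and}\qquad w_j\nabla_jL(w)\le-\tfrac\tau4|w_j|\quad\text{for all }j.\tag{1}$$

The optimality conditions of the Lasso have this form with the same constant in both places. We allow $\tau$ to be a large power of $\rho$.

**Fast-GM Estimation.** Compute a $(\rho,\tau)$-stationary point for every task. Assemble these points into a sparse proxy $\mathcal B$ for the canonical parameter, and return its soft-thresholding at level $\lambda_n$.

The last step is that of [1]. Suppose $\lambda_n\ge\|\mathcal B-\theta^*\|_\infty$ and $\theta^*$ has $k$ nonzero entries. By [1, Theorem 1], the output has no false nonzero entries, and its $\ell_\infty$, $\ell_2$ and $\ell_1$ errors are at most $2\lambda_n$, $4\sqrt k\lambda_n$ and $8k\lambda_n$. We therefore state only entrywise bounds on $\mathcal B$.

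### 3.1 Statistical and Computational Guarantees

Let $w^*$ be the true parameter of a task, and let $D(\Delta)=\langle\nabla L(w^*+\Delta)-\nabla L(w^*),\Delta\rangle\ge0$. The next two conditions have parameters $\nu>0$ and $\gamma,\Gamma\ge1$.

**(C-Score)** $\|w^*\|_1\le\gamma$ and $\|\nabla L(w^*)\|_\infty\le\nu$.

**(C-Curv)** Whenever $D(\Delta)\le1$, we have $\|\Delta\|_\infty\le\Gamma\big(\sqrt{D(\Delta)}+\nu\|\Delta\|_1\big)$.

**Theorem 1.** *Assume* (C-Loss), (C-Score) *and* (C-Curv), *and let $8\nu\le\tau\le\rho\le1/(2\gamma)$. Every $(\rho,\tau)$-stationary $w$ satisfies the following.*

*(A) $\|w-w^*\|_\infty\le2\Gamma\sqrt{2\gamma\rho}$.*

*(B) If $\|w^*\|_0\le d$, then $\|w-w^*\|_\infty\le8\Gamma^2d\rho$.*

Neither bound involves the ratio $\rho/\tau$. A large ratio is what makes the computation fast.

**Theorem 2.** *Assume* (C-Loss). *In each case below, a randomized algorithm finds $(\rho,\tau)$-stationary points for all tasks with probability $1-O(1/P)$. The implied constants depend only on $\eta$.*

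*(A) For every $\eta>0$ there is $B\ge1$ such that, for $\rho\le1/2$ and $\tau=\rho^B$, the running time is*
$$O\big(\tau^{-12}(P^{2\omega/3+\eta}+nP\log^2P)\big).$$

*(B) Let $0<\eta\le1/8$, $n\le P^{0.3}$, $\tau\ge P^{-0.15}$ and $\rho=4\tau^{1-\eta}$. If every task satisfies the hypotheses of Theorem 1(B), the running time is*
$$O\big((\gamma+\Gamma d)^4P^{2-\eta/14}\big).$$

**Remarks.** Both theorems concern a fixed data set. Sampling enters only when we verify their conditions. Neither theorem restricts the number of correlated pairs.

## 4 Subquadratic Estimators for Gaussian Graphical Models

Task $i$ is the least-squares regression of variable $i$ on the other variables. Its coefficients and residual variance give row $i$ of $\mathcal B$; see Appendix D.

**Comparison with related work.** When $\Sigma^*$ is sparse, the algorithms of [11, 12] can list its sufficiently large entries, which [1] then inverts. Condition (C-Bounded) is of the kind used for CLIME [4], and it permits a dense $\Sigma^*$.

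### 4.1 Convergence Rates and Running Times

**Corollary 1.** *Assume* (C-Bounded) *and fix $\eta>0$. Parts (A) and (B) apply to every data set with $\|S-\Sigma^*\|_\infty\le\nu_0$, where $\nu_0$ is given. Each part holds with probability $1-O(1/p)$.*

*(A) There is $B=B(\eta)$ such that, for $\epsilon\in(0,1)$ and $\nu_0\le(\epsilon/2\kappa)^B$, we obtain $\|\mathcal B-\Theta^*\|_\infty\le\epsilon$ in time $O\big((2\kappa/\epsilon)^B(p^{2\omega/3+\eta}+np\log^2p)\big)$.*

*(B) Let the degree be at most $d\ge1$, and let $\eta\le1/8$, $n\le p^{0.3}$ and $\nu_0\ge n^{-1/2}$. We obtain $\|\mathcal B-\Theta^*\|_\infty=O(d\nu_0^{1-\eta})$ in time $O(d^4p^{2-\eta/14})$. The constants depend on $\kappa,\eta$.*

*(C) Let the samples be i.i.d., let $|\Theta^*_{ij}|\ge\alpha>0$ on every edge, and let $n\ge C\log p$. The graph can be recovered exactly, and $\Theta^*$ estimated with entrywise error $O(\sqrt{\log p/n})$, in time $O(p^{2\omega/3+\eta}+np)$. The constants depend on $\kappa,\alpha,\eta$.*

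For i.i.d. samples and $n\ge C\log p$, one may take $\nu_0=C\kappa\sqrt{\log p/n}$ with probability $1-1/p$ [3, Lemma 1]. Part (B) then gives the rate $(\log p/n)^{(1-\eta)/2}$ without a minimum signal strength.

## 5 Subquadratic Estimators for Discrete Markov Random Fields

Inverting the moment map of a discrete model is hard in general [23], so our proxy reads the samples. There is one task for each literal $(i,a)$, and $P=p(m-1)$. The features of this task are the nonempty monomials of size at most $t-1$ that avoid node $i$. Its true parameter is $w^*_U=\theta^*_{U\cup\{(i,a)\}}$.

We remove the intercept by pairing samples, as in [19]. Take $n$ even and split the samples into $n/2$ pairs $(x,x')$. Set $y=1$ if $(x_i,x_i')=(a,1)$, set $y=-1$ if $(x_i,x_i')=(1,a)$, and set $y=0$ otherwise. With $\psi=\phi(x)-\phi(x')$, the loss is

$$L(w)=\frac1n\sum_{\text{pairs}}\log\big(1+e^{-y\langle w,\psi\rangle}\big).\tag{2}$$

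For $t=2$, the proxy $\mathcal B$ averages the two estimates of each edge parameter. We write $\|\cdot\|_{\infty,E}$ for the maximum over all pairwise parameters.

### 5.1 Convergence Rates and Running Times

**Corollary 2.** *Consider i.i.d. samples from a pairwise MRF satisfying* (C-Width), *and fix $\eta>0$. Each part holds with probability $1-O(1/p)$.*

*(A) There is $B=B(\eta)$ such that, for $\epsilon\in(0,1)$, we obtain $\|\mathcal B-\theta^*\|_{\infty,E}\le\epsilon$ from $(me^\gamma/\epsilon)^B\log p$ samples in time $O\big((me^\gamma/\epsilon)^Bp^{2\omega/3+\eta}\big)$.*

*(B) Let the degree be at most $d\ge1$, and let $\eta\le1/8$ and $n\le p^{0.3}$. We obtain $\|\mathcal B-\theta^*\|_{\infty,E}=O\big(d(\log p/n)^{(1-\eta)/2}\big)$ in time $O(d^4p^{2-\eta/14})$. The constants depend on $m,\gamma,\eta$.*

*(C) Let every edge have a parameter of magnitude at least $\alpha>0$, and let $n\ge C\log p$. The graph can be recovered exactly, and the edge parameters estimated with entrywise error $O(\sqrt{\log p/n})$, in time $O(p^{2\omega/3+\eta}+np)$. The constants depend on $m,\gamma,\alpha,\eta$.*

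Part (A) contains the light bulb problem, so any improvement of its exponent would also improve on [12].

For higher orders we use an identifiability condition along the lines of [7].

**(C-Maximal)** The endpoints of every edge occur together in a monomial $U$ such that $|\theta^*_U|\ge\alpha$ and $\theta^*_{U'}=0$ for all $U'\supsetneq U$.

**Theorem 3.** *For every $t\ge3$ and $\eta>0$ there is $B$ with the following property. Under* (C-Width) *and* (C-Maximal) *with $\alpha\in(0,1)$, the graph of an order-$t$ MRF can be recovered with probability $1-O(1/p)$ from $(me^\gamma/\alpha)^B\log p$ i.i.d. samples, in time $O\big((me^\gamma/\alpha)^Bp^{\omega t/3+\eta}\big)$.*

The exponent $\omega t/3<0.791t$ is the one obtained in [12] for a single noisy parity of size $t$.

## 6 The Cost of the Sharp Rate

We now show that Corollary 1(B) cannot keep a truly subquadratic running time at $\eta=0$.

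Fix $a\in(0,0.3]$, and set $n=\lfloor p^a\rfloor$ and $\nu_0=10\sqrt{\log p/n}$. A *one-edge model* has unit variances and at most one correlated pair, whose correlation has magnitude at most $1/2$. Call an estimator **moment-robust with constant $A$** if the following holds for every one-edge model and every data set with $\|S-\Sigma^*\|_\infty\le\nu_0$: with probability at least $2/3$, all its off-diagonal errors for $\Theta^*$ are at most $A\nu_0$.

The Gaussian estimator of [1] has this property for large $p$. Indeed, thresholding $S$ at $2\nu_0$ leaves at most the diagonal and the true edge, each within $3\nu_0$ of its true value.

**Theorem 4.** *Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. For all $a\in(0,0.3]$, $A\ge1$ and $\delta>0$, no estimator that is moment-robust with constant $A$ runs in time $O(p^{2-\delta})$.*

On this problem, then, error $O(\nu_0^{\,\zeta})$ is attainable in truly subquadratic time for every $\zeta<1$, and under randomized SETH it is not attainable for $\zeta=1$. We leave open whether the same barrier holds for estimators that need only succeed on i.i.d. data.

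# Appendix

We assume throughout that $P$ is sufficiently large, since otherwise all gradients can be computed directly. "With high probability" means with probability $1-O(P^{-10})$. Every call to a subroutine uses fresh randomness.

## A Proof of Theorem 1

For any $w$, write $\Delta=w-w^*$ and

$$Q_\tau(w)=D(\Delta)+\tfrac\tau8\|\Delta\|_1.$$

Let $w$ be stationary, and put $g=\nabla L(w)$ and $Q=Q_\tau(w)$. By (C-Score) and $\nu\le\tau/8$,

$$Q\le\sum_j\big(g_j\Delta_j+\tfrac\tau4|\Delta_j|\big).$$

The $j$th summand is at most $2\rho|\Delta_j|$. By (1), it is also at most

$$-\tfrac\tau4|w_j|+\rho|w_j^*|+\tfrac\tau4\big(|w_j|+|w_j^*|\big)\le2\rho|w_j^*|.$$

Hence, without using (C-Curv),

$$Q\le2\rho\sum_j\min\{|\Delta_j|,|w_j^*|\}\le2\gamma\rho\le1.\tag{3}$$

Now (C-Curv) gives $\|\Delta\|_\infty\le\Gamma(\sqrt Q+Q)\le2\Gamma\sqrt Q$, which proves (A).

If $\|w^*\|_0\le d$, then (3) gives $Q\le2\rho d\|\Delta\|_\infty\le4\Gamma d\rho\sqrt Q$. Thus

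$$\sqrt Q\le4\Gamma d\rho,\tag{4}$$

which proves (B). ∎

We record a consequence of convexity. For every $w$ we have $0\le L(w)-L(w^*)-\langle\nabla L(w^*),\Delta\rangle\le D(\Delta)$. Therefore

$$|L(w)-L(w^*)|\le Q_\tau(w).\tag{5}$$

## B Useful Lemmas

Let $\mathcal U$ (queries) and $\mathcal V$ (features) be lists of at most $P$ vectors each. A pair in $\mathcal U\times\mathcal V$ is *$\sigma$-heavy* if its normalized inner product has magnitude at least $\sigma$.

**Lemma 1** (random hyperplanes [22]). *Suppose all vectors have $\|\cdot\|_n\le1$. In time $O(nP\tau^{-2}\log P)$ we can map them to sign vectors of length $n'=O(\tau^{-2}\log P)$ so that, with high probability:*

- *for every $\rho\ge\tau$, each $\rho$-heavy pair becomes $\rho/2$-heavy;*
- *each pair that becomes $2\tau$-heavy was $\tau$-heavy.*

*Proof.* Divide the vectors by $\sqrt n$. Pad them to unit length, using one new coordinate for the queries and another for the features. Record the signs of their inner products with $n'$ independent standard Gaussian vectors. A pair with inner product $c$ has expected sign correlation $\frac2\pi\arcsin c$, whose magnitude lies in $[\frac2\pi|c|,|c|]$. By Hoeffding's inequality, all sign correlations are within $\tau/10$ of their means. ∎

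For a $q$-tuple $I$ of coordinates, let $u^I$ be the product of the corresponding entries of $u$. If $I$ is uniform and $c(u,v)$ is the normalized inner product, then

$$\mathbb E[u^Iv^I]=c(u,v)^q.\tag{6}$$

The next lemma uses the amplification of [11] and the product sampling of [12], followed by bitwise decoding.

**Lemma 2.** *Let $\eta>0$, $b=1+\lceil1/\eta\rceil$ and $\sigma\le1/2$, and let all vectors be sign vectors of length $n'$. Suppose the bipartite graph $H$ of $\sigma^b$-heavy pairs has maximum degree at most $4P^{2/3}$ and at most $20P^{4/3}\log P$ edges. Then all $\sigma$-heavy pairs can be listed, with high probability, in time $O\big(P^{2\omega/3+5\eta}(\sigma^{-10}+n')\big)$.*

*Proof.* Let $q$ be the least integer with $\sigma^{-2q}\ge P^\eta$. Put

$$N=\lceil P^{2/3}\log P\rceil,\qquad M=\lceil P^{1/3}\sigma^{-2q}\log P\rceil.$$

Hash the vectors of each list independently into $N$ buckets. Give every vector an independent random sign $\varepsilon$. Draw independent uniform $q$-tuples $I_1,\dots,I_M,I'_1,\dots,I'_M$.

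For each bucket, form the $M\times M$ matrix whose $(l,l')$ entry is $\sum_{u}\varepsilon_uu^{I_l}u^{I'_{l'}}$, summed over the bucket. A *cell* consists of a query bucket and a feature bucket. The entrywise inner product of its two matrices, divided by $M^2$, is

$$Z=\sum_{(u,v)\in\text{cell}}\varepsilon_u\varepsilon_v\,a_{uv}a'_{uv},\qquad a_{uv}=\frac1M\sum_lu^{I_l}v^{I_l},$$

where $a'_{uv}$ is defined in the same way from the $I'_l$.

For each bit of the query index, recompute all $Z$ with $\varepsilon_u$ negated whenever that bit of $u$ is one. Do the same for each bit of the feature index. In each cell, the pattern of sign changes of $Z$ spells out a candidate pair. We test every candidate directly.

*Correctness.* Fix a $\sigma$-heavy pair $(u,v)$. Its cell contains another edge of $H$ with probability at most

$$8P^{2/3}/N+20P^{4/3}\log P/N^2=o(1).$$

For a pair outside $H$, (6) gives $\mathbb E a^2\le\sigma^{2qb}+1/M\le2/M$. Let $Y$ be the contribution of all such pairs to the cell of $(u,v)$. The sign products of distinct pairs are orthogonal, and $a$ and $a'$ are independent. Therefore

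$$\mathbb EY^2\le(1+P/N)^2(2/M)^2\le4\sigma^{4q}/\log^2P.$$

By Chebyshev's inequality and a union bound, $|Y|<\sigma^{2q}/4$ in all $O(\log P)$ versions with probability $1-o(1)$.

Also with probability $1-o(1)$, both $a_{uv}$ and $a'_{uv}$ are within $\sigma^q/2$ of $c(u,v)^q$, so that $a_{uv}a'_{uv}\ge\sigma^{2q}/4$. On these events the term $(u,v)$ determines the sign of every version of $Z$, and the candidate is $(u,v)$. After $O(\log P)$ independent repetitions, all $\sigma$-heavy pairs have been found with high probability.

*Time.* Note that $P\le M^3$ and $N\le M^2$. Evaluating the products $u^I$ takes time $O(PMq)$. A bucket with $g$ vectors needs one $M\times g\times M$ matrix product, so all buckets together take $(N+P/M)M^{\omega+o(1)}$. All values $Z$ come from one $N\times M^2\times N$ product. Each of these costs is at most $M^{2\omega+o(1)}$, and $M\le P^{1/3+\eta+o(1)}\sigma^{-2}$. Testing the candidates costs $O(N^2n')$. Since $4\le2\omega<5$, the bound follows. ∎

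The next lemma removes the sparsity assumption. It exploits the fact that a query can be discarded as soon as it has any acceptable partner.

**Lemma 3.** *For every $\eta>0$ there is $B$ with the following property. Let $\rho\le1/2$ and $\tau=\rho^B$, and let all vectors have $\|\cdot\|_n\le1$. In time $O(\tau^{-10}P^{2\omega/3+5\eta}+nP\tau^{-2}\log P)$ we can, with high probability, find a $\tau$-heavy partner for every query that has a $\rho$-heavy partner. All returned pairs are $\tau$-heavy.*

*Proof.* Take $b$ from Lemma 2 and put $B=2b^2+1$. Apply Lemma 1, and set

$$\sigma_0=\rho/2,\qquad\sigma_1=\sigma_0^b,\qquad\sigma_2=\sigma_1^b\ge2\tau.$$

We work with the sign vectors from now on. Whenever we find a $\sigma_2$-heavy partner of a query, we report it and delete the query.

*Step 1: features with many partners.* Process the features one at a time. For feature $v$, sample each remaining query with probability $100P^{-2/3}\log P$. If at least $200\log P$ sampled queries are $\sigma_2$-heavy with $v$, compare $v$ with all remaining queries.

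By Chernoff bounds, with high probability every such full comparison deletes at least $P^{2/3}$ queries. Likewise, every feature that does not trigger one has at most $4P^{2/3}$ remaining $\sigma_2$-heavy partners. So there are at most $P^{1/3}$ full comparisons, and the step costs $O(P^{4/3}n'\log P)$. Afterwards every feature has at most $4P^{2/3}$ partners at level $\sigma_2$.

*Step 2: queries with many partners.* Draw a list $\mathcal V'$ of $\lceil P^{2/3}\rceil$ uniformly random features. The graph of $\sigma_2$-heavy pairs between the remaining queries and $\mathcal V'$ has degree at most $4P^{2/3}$ and at most $8P^{4/3}$ edges. Lemma 2 therefore lists its $\sigma_1$-heavy pairs.

With high probability, every query with more than $20P^{1/3}\log P$ partners at level $\sigma_1$ has one in $\mathcal V'$. All such queries are now deleted.

*Step 3: the rest.* The graph of $\sigma_1$-heavy pairs between the remaining queries and $\mathcal V$ now satisfies the hypotheses of Lemma 2. We list all $\sigma_0$-heavy pairs. This answers every remaining query that originally had a $\rho$-heavy partner. ∎

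**Excluding a task's own node.** For each bit of the node index and each value of that bit, we search the tasks whose node has that value against the features whose node has the other value. These $O(\log P)$ searches cover exactly the permitted pairs.

## C Proof of Theorem 2

We use forward and backward steps in the style of [17]. The iterate starts at zero and has entries in $\frac\tau4\mathbb Z$. Let $g=\nabla L(w)$ and $F(w)=L(w)+\frac\tau2\|w\|_1$.

A *backward step* applies when $w_j\ne0$ and $\operatorname{sign}(w_j)g_j>-\tau/4$. It moves $w_j$ toward zero by $\tau/4$. Since $\partial_j^2L\le1$, it changes $F$ by at most

$$\tfrac{\tau^2}{16}+\tfrac{\tau^2}{32}-\tfrac{\tau^2}8=-\tfrac{\tau^2}{32}.$$

When no backward step applies, the second condition in (1) holds.

A *forward step* applies when $|g_j|\ge\tau$. It subtracts $\frac\tau4\operatorname{sign}(g_j)$ from $w_j$, and changes $F$ by at most

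$$-\tfrac\tau4|g_j|+\tfrac{\tau^2}{32}+\tfrac{\tau^2}8\le-\tfrac3{32}\tau|g_j|.$$

A *forward move* repeats forward steps at $j$ until $|g_j|<\tau$. One step changes $g_j$ by at most $\tau/4$. So if initially $|g_j|\ge\rho\ge2\tau$, the move makes at least $2\rho/\tau$ steps with $|g_j|\ge\rho/2$. Such a *long move* decreases $F$ by at least $3\rho^2/32$.

Throughout, $L(w)\le F(w)\le L(0)$, so all residuals have norm at most one. A task that makes $T$ steps spends $O(n(T+1)^2)$ time outside the searches.

**Part (A).** In each round, every unfinished task makes backward steps until none applies. We then apply Lemma 3, with $\eta/6$ in place of $\eta$, to the residuals. A task that receives a feature makes a forward move. A task that receives none satisfies (1) and is finished.

Each task makes at most $32/\tau^2$ steps, so there are at most $32/\tau^2+1$ rounds. This gives the stated time. If $\tau\ge1/P$, a union bound over the searches gives the stated probability. If $\tau<1/P$, computing every gradient directly already meets the time bound.

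**Part (B).** Put $K=\tau^{-\eta}$. We run stages with parameters $(\rho_s,\tau_s)=2^s(\rho,\tau)$. The index $s$ decreases to zero from the largest value with $\rho_s\le1/(2\gamma)$. Each stage starts from the output of the previous one. There are $O(\log P)$ stages, and $\rho_s=4K\tau_s$ in all of them. Halving $\tau_s$ keeps the iterate on the grid and does not increase $F$.

*Number of steps.* In the first stage, $F-\min F\le1\le16\gamma^2\rho_s^2$.

In a later stage, (5) gives $|F(w)-F(w^*)|\le5Q_{\tau_s}(w)$ for every $w$. The starting point is $(2\rho_s,2\tau_s)$-stationary, and $Q_{\tau_s}\le Q_{2\tau_s}$. A minimizer of $F$ exists and is $(\rho_s,\tau_s)$-stationary. Applying (4) to these two points bounds the initial value of $F-\min F$ by $5(64+16)\Gamma^2d^2\rho_s^2$.

Let $\Lambda=(\gamma+\Gamma d)^2$. In each stage, a task therefore makes $O(\Lambda K^2)$ steps but only $O(\Lambda)$ long moves. We use a cheap search for ordinary moves and a more expensive one for long moves.

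*Parameters.* Let $q\ge1$ be the largest integer with $\tau^{-q}\le P^{0.15}$, and put $G=K^q\ge K$. By maximality, $\tau^{-2q}>P^{0.15}$. Hence

$$P^{0.075\eta}\le G\le P^{0.15\eta},\qquad(P/G^3)^{0.32}\ge P^{0.301}.\tag{7}$$

*Probe.* Draw $\lceil P/G^3\rceil$ uniformly random features and compute their inner products with all residuals. By (7) and rectangular multiplication, this takes time $P^{2+o(1)}/G^3$. With high probability, a task that finds no permitted $\tau_s$-heavy feature has at most $h=20G^3\log P$ of them.

*Scan.* Suppose each query has at most $h$ partners at level $\tau_s$. We show how to find all $\rho_s$-heavy pairs.

Apply Lemma 1 with $\tau_s$, and put $\sigma=\rho_s/2$. The $\rho_s$-heavy pairs now have sign correlation of magnitude at least $\sigma$. Pairs that were not $\tau_s$-heavy have magnitude at most $\sigma/K$.

Place the features at random in $P$ slots, and divide the slots into groups of size at most $g_0=\lfloor G/4\rfloor$, using $\lceil P/g_0\rceil$ groups. For each query $u$ and each group, estimate $\sum_{v\in\text{group}}c(u,v)^q$ by averaging $u^I\sum_vv^I$ over

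$$M=O(g_0^2\sigma^{-2q}\log P)=O(\tau^{-2q}\log P)=O(P^{0.3}\log P)$$

random tuples $I$. By (6) and Hoeffding's inequality, all errors are at most $\sigma^q/5$ with high probability. The estimates form one $P\times M\times\lceil P/g_0\rceil$ product, which takes time $P^{2+o(1)}/G$ by (7).

Flag a group for $u$ if its estimate has magnitude at least $\sigma^q/2$. The members that are not $\tau_s$-heavy contribute at most $g_0(\sigma/K)^q\le\sigma^q/4$. So at most $h$ groups are flagged for each query, and we test their members directly.

A $\rho_s$-heavy feature is the only $\tau_s$-heavy member of its group with probability $1-O(hg_0/P)=1-o(1)$. In that case its group is flagged. Thus $O(\log P)$ repetitions suffice. The conversion to signs, the formation of the matrices and the direct tests cost $P^{1.6+o(1)}$ in total.

*A stage.* Repeat the following until all tasks are finished.

1. Activate all unfinished tasks. While some task is active, let the active tasks exhaust their backward steps, and then probe. A task that finds a permitted $\tau_s$-heavy feature makes a forward move. The others become inactive.
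2. Scan. A task with a permitted $\rho_s$-heavy feature makes a long move. The others satisfy (1) and are finished.

Inactive tasks do not move, so the hypothesis of the scan holds. A stage has $O(\Lambda)$ scans, each preceded by $O(\Lambda K^2)$ probes. The total time is

$$\Lambda^2P^{2+o(1)}\big(K^2/G^3+1/G\big)+O(Pn\Lambda^2K^4\log^2P)=O(\Lambda^2P^{2-\eta/14}),$$

because $0.075>1/14$. Each task also makes at most $32/\tau^2$ steps, so there are $O(P)$ searches in all. A union bound completes the proof. ∎

## D Proof of Corollary 1

We may assume $\nu_0\le1/2$. This is automatic in (A), and in (B) the output $\mathcal B=0$ suffices otherwise.

Divide the data by $\sqrt{2\kappa}$ and keep the same notation. Then $\Sigma^*_{ii}\le1/2$ and $S_{ii}\le1$, the absolute row sums of $\Theta^*$ are at most $2\kappa^2$, and still $\|S-\Sigma^*\|_\infty\le\nu_0$.

The features are the data columns. For task $i$, let $L(w)=\frac12(e_i-w)^\top S(e_i-w)$ with $w_i=0$. Condition (C-Loss) holds because $\|r(w)\|_n^2=2L(w)$ and $2L(0)=S_{ii}$.

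The true parameter is given by $e_i-w^*=\Theta^*e_i/\Theta^*_{ii}$. Since $\Theta^*_{ii}\ge1/\Sigma^*_{ii}\ge2$, this vector has $\ell_1$ norm at most $\kappa^2$. Also, $\Sigma^*(e_i-w^*)$ vanishes outside coordinate $i$. So (C-Score) holds with $\gamma=\kappa^2$ and $\nu=\kappa^2\nu_0$.

Here $D(\Delta)=\Delta^\top S\Delta$, and Cauchy–Schwarz gives $\|S\Delta\|_\infty\le\sqrt{D(\Delta)}$. The identity

$$\Delta=\Theta^*S\Delta+\Theta^*(\Sigma^*-S)\Delta$$

then gives (C-Curv) with $\Gamma=2\kappa^2$.

Define row $i$ of $\mathcal B$ as $(e_i-w)/\max\{2L(w),1/(2\kappa^2)\}$. By (3) and (5),

$$|2L(w)-1/\Theta^*_{ii}|\le2Q_\tau(w)+\kappa^4\nu_0\le5\gamma\rho.$$

Since $1/\Theta^*_{ii}\ge1/(2\kappa^2)$, the row has error at most $\mathrm{poly}(\kappa)(\|w-w^*\|_\infty+\rho)$. Symmetrizing and undoing the scaling preserve a bound of this form.

(A) Take $\rho$ to be a sufficiently large fixed power of $\epsilon/2\kappa$. Apply Theorems 1(A) and 2(A).

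(B) Take $\tau=8\nu\ge p^{-0.15}$ and $\rho=4\tau^{1-\eta}$. If $\rho>1/(2\gamma)$, then $\mathcal B=0$ meets the bound. Otherwise apply Theorems 1(B) and 2(B).

(C) Apply (A) to the first $O(\log p)$ samples with $\epsilon=\min\{\alpha,1\}/3$, and threshold at $\epsilon$. This recovers the graph, whose degree is at most $\kappa/\alpha$. Let $N_i$ consist of $i$ and its neighbors. The nonzero part of row $i$ of $\Theta^*$ is row $i$ of $(\Sigma^*_{N_iN_i})^{-1}$. These submatrices have bounded size and eigenvalues bounded away from zero. Substituting $S$, computed on these submatrices from all samples, gives error $O(\sqrt{\log p/n})$ in time $O(np)$. ∎

## E Proof of Corollary 2

The argument up to (8) holds for every order $t$.

Put $\beta=1/(me^\gamma)$. By (C-Width), every single-site conditional probability is at least $\beta$. In particular $\mathbb E|y|\ge2\beta^2$. Write $\widehat{\mathbb E}$ for the average over sample pairs, and set $\nu=C_t\sqrt{\log P/n}$ with $C_t$ large. We will use $P^{O(t)}$ fixed bounded functions $f$. By Hoeffding's inequality, all of them satisfy $|\widehat{\mathbb E}f-\mathbb Ef|\le\nu\sup|f|$ with probability $1-1/P$.

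Let $\varsigma(u)=1/(1+e^{-u})$. The loss (2) satisfies (C-Loss), with residual entries $\mp y\,\varsigma(-y\langle w,\psi\rangle)$ on the two samples of a pair. Given $y\ne0$ and all coordinates other than $i$, the probability that $y=1$ is $\varsigma(\langle w^*,\psi\rangle)$. Hence $\mathbb E\nabla L(w^*)=0$, and (C-Score) holds.

We have $|\langle w^*,\psi\rangle|\le\gamma$ and $\varsigma'(u)\ge e^{-|u|}/4$. For $|u|\le\gamma$, it follows that

$$\big(\varsigma(u+v)-\varsigma(u)\big)v\ge\tfrac14e^{-\gamma}|v|(1-e^{-|v|})\ge\tfrac14e^{-\gamma}\frac{v^2}{1+|v|}.$$

Let $R=\widehat{\mathbb E}|y\langle\Delta,\psi\rangle|$. Jensen's inequality gives $D(\Delta)\ge\frac18e^{-\gamma}R^2/(1+R)$. Consequently,

$$R\le16e^\gamma\sqrt{D(\Delta)}\qquad\text{whenever }D(\Delta)\le1.\tag{8}$$

Now let $t=2$. For a literal $(j,b)$ with $j\ne i$, define

$$z_{jb}(x)=\frac{\mathcal I[x_j=b]-\mathcal I[x_j=1]}{\mathbb P(x_j\mid x_{-j})}.$$

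Then $|z_{jb}|\le1/\beta$. Summing over $x_j$ shows that $\mathbb E[|y|z_{jb}\psi_{j'b'}]$ equals $\mathbb E|y|$ if $(j',b')=(j,b)$, and is zero otherwise. Therefore

$$2\beta^2|\Delta_{jb}|\le\big|\mathbb E[|y|z_{jb}\langle\Delta,\psi\rangle]\big|\le\beta^{-1}\big(R+\nu\|\Delta\|_1\big).$$

Together with (8), this gives (C-Curv) with $\Gamma=8e^\gamma\beta^{-3}$.

(A) Take $\rho=\epsilon^2/(8\Gamma^2\gamma)$, and take $\tau$ from Theorem 2(A). Using $n=O(\tau^{-2}\log P)$ samples ensures $8\nu\le\tau$. Theorems 1(A) and 2(A) apply.

(B) Take $\tau=8\nu$ and $\rho=4\tau^{1-\eta}$, and note that $\|w^*\|_0\le md$. If $\rho>1/(2\gamma)$, output zero. Otherwise apply Theorems 1(B) and 2(B).

(C) Recover the graph by (A) from $O(\log p)$ samples. Its degree is at most $\gamma/\alpha$. Consider the four events on which $x_i$ has a given value in $\{1,a\}$, $x_j$ has a given value in $\{1,b\}$, and all other neighbors of $i$ are in state 1. The parameter $\theta^*_{\{(i,a),(j,b)\}}$ is the log odds ratio of their probabilities. Each probability is at least $\beta^{1+\gamma/\alpha}$. By Hoeffding's inequality, substituting empirical frequencies gives error $O(\sqrt{\log p/n})$ on all edges. This takes time $O(np)$. ∎

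## F Extension to Higher Orders: Proof of Theorem 3

**Search.** We first replace Lemma 3. Assign each node at random to the query side or the feature side. A given task and a given permitted monomial land on their respective sides with probability at least $2^{-t}$. So $O(\log P)$ assignments suffice.

Let $\mathcal V$ consist of the literals on the feature side and the all-ones vector. For a residual $u$ and a tuple $v\in\mathcal V^{t-1}$, put $c(u,v)=\langle u,v_1\cdots v_{t-1}\rangle_n$, with entrywise products. All vectors have entries in $[-1,1]$, and the entries of $u$ sum to zero. Hence every tuple with $c(u,v)\ne0$ represents a feature.

Let $t_0=\lceil t/3\rceil$. In each of the last $t_0$ positions, split $\mathcal V$ evenly into $\lceil P^{t/(3t_0)}\rceil$ groups. In each of the other positions, split it evenly into $\lceil P^{(t/3-1)/(t-1-t_0)}\rceil$ groups. Both exponents lie in $[0,1]$.

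A *cell* consists of a query and one group in each position. Let $G=\Theta(P^{t/3})$ bound the number of tuples in a cell. The cells form an $O(P^{t/3})\times O(P^{t/3})$ array, whose columns are indexed by the last $t_0$ groups.

Let $q$ be the least integer with $\rho^{-q}\ge P^\eta$, and let $\tau=\rho^{1+\lceil t/\eta\rceil}$. Draw $M=\lceil G\rho^{-2q}\log^{t+1}P\rceil$ random $q$-tuples $I$ of coordinates. Let $a(u,v)$ be the average of $u^Iv_1^I\cdots v_{t-1}^I$ over them. With high probability, for all $u$ and $v$,

$$|a(u,v)-c(u,v)^q|=O\big(\rho^qG^{-1/2}\log^{-t/2}P\big).$$

Draw independent signs in each position, and compute for every cell

$$Z=\sum_{v\in\text{cell}}\varepsilon_{1,v_1}\cdots\varepsilon_{t-1,v_{t-1}}\,a(u,v).$$

For each $I$, this sum factors over the positions. So the whole array is one matrix product with inner dimension $M$, and its two factors can be formed in time $O(M^2q)$. The cost is $M^{\omega+o(1)}=O(\rho^{-5}P^{\omega t/3+5\eta})$.

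Suppose a cell has no $\tau$-heavy tuple, so that $|c(u,v)|^q\le\rho^qP^{-t}$ throughout it. Applying Hoeffding's inequality to one position at a time gives, with high probability,

$$|Z|\le O\big(\sqrt G\log^{(t-1)/2}P\big)\max_v|a(u,v)|=o(\rho^q).$$

Suppose instead that a cell has a $\rho$-heavy tuple $v$. Then $|Z|\ge|a(u,v)|\ge\rho^q/2$ with probability at least $2^{1-t}$. This follows by induction on the positions, because $\max\{|x+y|,|x-y|\}\ge|y|$.

For each query, search exhaustively one cell with $|Z|\ge\rho^q/2$, if there is one. This costs $O(PGn)=O(nP^{2t/3})$ in total. After $O(\log P)$ repetitions, every query with a $\rho$-heavy feature has received a $\tau$-heavy one.

Use this search, with $\eta/6$ in place of $\eta$, in the algorithm of Appendix C, Part (A). As there, we compute gradients directly if $\tau<1/P$. With $n=O(\tau^{-2}\log P)$ samples we have $8\nu\le\tau$, and we obtain stationary points in time $\tau^{-O(t)}P^{\omega t/3+\eta}$.

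**Recovering the graph.** As in [7], we test discrete derivatives of the fitted polynomial. For a feature monomial $T$, put $\partial_T\phi_U=\phi_{U\setminus T}$ if $T\subseteq U$, and $\partial_T\phi_U=0$ otherwise. Define

$$b_T(w)=\sum_Uw_U\,\widehat{\mathbb E}\big[|y|\,\partial_T\phi_U(x)\big].$$

Let $z_T(x)=0$ unless each node of $T$ is either in its state in $T$ or in state 1. In that case, let $z_T(x)=(-1)^l/\pi(x)$. Here $l$ is the number of nodes of $T$ in state 1, and $\pi(x)$ is the conditional probability of the states of the nodes of $T$ given all other nodes.

Then $|z_T|\le\beta^{-t}$. Summing over the nodes of $T$ gives $\mathbb E[|y|z_T\psi_U]=\mathbb E[|y|\partial_T\phi_U]$. The Hoeffding event of Appendix E, together with (8) and (3), yields

$$|b_T(w)-b_T(w^*)|\le\beta^{-t}\big(R+2\nu\|\Delta\|_1\big)\le18e^\gamma\beta^{-t}\sqrt{2\gamma\rho}.$$

Choose $\rho$ to be a power of $\alpha\beta$, depending only on $t$, so large that this bound is less than $\alpha\beta^2/2$ and $\widehat{\mathbb E}|y|\ge\beta^2$. For each task $(i,a)$, join $i$ to the nodes of $T$ whenever $|b_T(w)|>\alpha\beta^2/2$. Only subsets of monomials in the support of $w$ need to be tested.

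If $T$ passes the test, then $b_T(w^*)\ne0$, so all nodes of $T$ are true neighbors of $i$. Conversely, let $U\ni(i,a)$ be a monomial as in (C-Maximal), and put $T=U\setminus\{(i,a)\}$. Then $|b_T(w^*)|=|\theta^*_U|\,\widehat{\mathbb E}|y|\ge\alpha\beta^2$, so $T$ passes. The graph is recovered exactly. ∎

## G Proof of Theorem 4

We use the following theorem of Rubinstein [20]. Under SETH, for every $\delta'>0$ there is $\epsilon>0$ such that the minimum Hamming distance between two sets of $N$ vectors in $\{0,1\}^{O(\log N)}$ cannot be approximated within a factor $1+\epsilon$ in time $O(N^{2-\delta'})$. The reduction gives the same conclusion for randomized algorithms under randomized SETH. The polynomial tags below adapt the Reed–Solomon construction of [21].

Suppose the estimator exists, with $\delta\le1/2$. Take $\epsilon$ corresponding to $\delta'=\delta/5$. By duplicating vectors, we may assume that $N$ is a fourth power. Distance zero is detected by sorting. It then suffices to do the following for each of the $O(\log N)$ possible distances $r\ge1$: if some *target* pair has distance at most $r$, find a *near* pair, meaning one at distance at most $(1+\epsilon)r$.

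**Isolating the target.** Compare each vector with $N^{3/4}$ random vectors of the other set. If any vector has more than $N^{1/4}\log N$ near partners, this finds a near pair with probability at least $1-1/N$. So assume that none does.

Split each set at random into blocks of size $N^{1/4}$. The pair of blocks containing the target contains another near pair with probability $O(N^{-1/4}\log N)$. We run the estimator on each of the $N^{3/2}$ pairs of blocks, with $p=2N^{1/4}$ variables and the data described next.

**The data.** Define the constants

$$c=\frac{\log(12A)}\epsilon,\qquad k_0=\lceil3/a\rceil,\qquad k_1=\lceil k_0e^{c(1+\epsilon)}\rceil,\qquad\mu=k_1e^{-c(1+\epsilon)}\ge k_0.$$

Choose a prime $q\in[2\mu/\nu_0,\,4\mu/\nu_0]$. For large $p$ we have $q\ge p^{a/3}$, so $q^{k_0}\ge p$.

Within each block, give the vectors distinct polynomials over $\mathbb F_q$ of degree less than $k_0$. Draw one uniformly random monic polynomial of degree $k_1$, and add it to every polynomial of the second block. Let $f_u$ be the resulting polynomial of vector $u$.

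Generate $n$ independent samples as follows. Draw $x\in\mathbb F_q$ and $\xi:\mathbb F_q\to\{\pm1\}$ uniformly. Draw a set $I$ that contains each coordinate independently with probability $(1-e^{-c/r})/2$. Set

$$X_u=\xi(f_u(x))\,(-1)^{\sum_{l\in I}u_l}.$$

This takes time $p^{1.3+o(1)}$ at most. Given the polynomials,

$$\mathbb E[X_uX_v]=\frac{\#\{x:f_u(x)=f_v(x)\}}q\,e^{-c\operatorname{dist}(u,v)/r}.$$

By Hoeffding's inequality, every entry of $S$ is within $\nu_0/2$ of its mean with probability $1-o(1)$.

**The data fit a one-edge model.** Consider the pair of blocks containing the target, and suppose it contains no other near pair. Two polynomials from the same block agree in fewer than $k_0$ points. Two from different blocks agree in at most $k_1$ points. So every correlation other than the target's is at most $\mu/q\le\nu_0/2$.

The difference of the target's two polynomials is, up to sign, a uniformly random monic polynomial of degree $k_1$. It has $k_1$ distinct roots with probability $\binom q{k_1}q^{-k_1}\ge1/(2\,k_1!)$. In that case the target's correlation $\varrho$ satisfies

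$$3A\nu_0\le k_1e^{-c}/q\le\varrho\le k_1/q\le1/2.$$

So $S$ is within $\nu_0$ of a one-edge model whose precision entry on the edge has magnitude at least $3A\nu_0$. With probability at least $2/3$, the largest off-diagonal entry of the estimate in magnitude identifies the target.

**Conclusion.** We stop each run at its time bound and check the distance of the reported pair directly. The whole procedure succeeds with constant probability, and we repeat it $O(\log N)$ times. The total time is

$$N^{7/4+o(1)}+N^{3/2+o(1)}p^{2-\delta}=N^{2-\delta/4+o(1)},$$

which contradicts the choice of $\epsilon$. ∎
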